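\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\dx}{\dot{\mathbf{x}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\uf}{\mathbf{f}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Proof of Connectivity-Preserving Swarm Teleoperation Without the Edge Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

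\begin{abstract}
Yang, Constantinescu and Shi gave gain conditions intended to keep every link of a delay-free tree network of Euler-Lagrange robots within communication range under a bounded operator command. This paper gives a simpler proof of their theorem, with two coefficients in those conditions corrected. Counterexamples show that the theorem fails if either coefficient is left as printed. The proof keeps the original controller and Lyapunov function, but obtains the key estimate from the Cauchy-Schwarz inequality instead of a spectral analysis of the edge Laplacian. It does not use the absence of cycles, so the corrected theorem holds for any fixed connected undirected network.
\end{abstract}

\section{Introduction}\label{sec:intro}
An operator who steers one member of a robot swarm can pull it out of the communication range of the others. Passivity-based teleoperation has met this danger by protecting the algebraic connectivity of the swarm in~\cite{Giordano2011}, and the distances between virtual points in~\cite{Lee2013}. Bounded link potentials have kept autonomous second-order agents connected in~\cite{Su2010}. Yang, Constantinescu and Shi~\cite{Yang2018} have combined such a potential with time-varying coupling and damping gains. Their Theorem~1 asserts that an Euler-Lagrange swarm then retains all links of its initial tree under a bounded user command.

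The central estimate of~\cite{Yang2018} bounds the potential energy of the network by the squared norm of its gradient. It is proved by writing the gradient through a state-dependent weighted Laplacian, factoring that matrix through the incidence matrix of an oriented graph, and comparing the spectra of the vertex and edge Laplacians. The argument needs a tree, because a cycle makes the edge Laplacian singular. The extension to delayed networks in~\cite{Yang2019} uses the same proof. Related edge-based analyses treat trees in~\cite{Dimarogonas2010}, and first- and second-order agents on connected graphs in~\cite{Restrepo2020}. For single integrators, Boskos and Dimarogonas~\cite{Boskos2015} have bounded the gradient below by the distance to consensus on any connected graph, by comparing weighted and unweighted Laplacians.

This paper proves the central estimate, with the same constant, by taking the inner product of the gradient with the position vector. This removes the weighted Laplacian, the incidence matrix, the edge Laplacian and the tree hypothesis. The device is familiar in optimization, where convexity and quadratic growth yield the Polyak-\L{}ojasiewicz inequality~\cite{Bolte2017,Karimi2016}; the contribution is its use here. The two preparatory propositions of~\cite{Yang2018} and its induction on time also reduce to one energy comparison along a maximal solution. The controller, the Lyapunov function and the bounds on its cross terms are those of~\cite{Yang2018}, and all estimates are derived below. Two weights are lost when the cross terms are collected in~\cite[Eq.~(22)]{Yang2018}, which makes the printed theorem false. Theorem~\ref{thm} restores these weights and changes no other gain condition. Proposition~\ref{prop}, which plays no part in the proof, shows that neither correction can be omitted.

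\section{Problem Formulation}\label{sec:problem}
The swarm consists of $N\geq2$ robots with positions $\bx_i\in\mathbb{R}^n$, controls $\bu_i$ and dynamics
\begin{equation}\label{eq:dyn}
\bM_i(\bx_i)\ddot{\bx}_i+\bC_i(\bx_i,\dx_i)\dx_i=\bu_i+\uf_i .
\end{equation}
The user command $\uf_1=\uf$ acts on robot $1$, and $\uf_i=\mathbf{0}$ for $i\neq1$. The matrices $\bM_i$ are continuously differentiable, the $\bC_i$ are continuous, and there are positive constants $\lambda_{i1}$, $\lambda_{i2}$, $c_i$ such that:
\begin{enumerate}[label=P.\arabic*]
\item\label{P1} $\bM_i$ is symmetric and $\lambda_{i1}\mathbf{I}\preceq\bM_i\preceq\lambda_{i2}\mathbf{I}$;
\item\label{P2} $\mathbf{z}\T(\dot{\bM}_i-2\bC_i)\mathbf{z}=0$ for all $\mathbf{z}\in\mathbb{R}^n$;
\item\label{P3} $\|\bC_i(\bx_i,\dx_i)\mathbf{z}\|\leq c_i\|\dx_i\|\|\mathbf{z}\|$ for all $\mathbf{z}\in\mathbb{R}^n$.
\end{enumerate}

Write $\bx$ for the stacked positions and $\bx_{ij}=\bx_i-\bx_j$. Robots $i$ and $j$ can communicate, without delay, while $\|\bx_{ij}\|<r$. The links in use at time $0$ form an undirected graph $\mathcal{G}$ with edge set $\cE$ and neighbour sets $\cN_i$. Sums over $\cE$ count each link once. Let $\lambda_L$ be the second smallest eigenvalue of the unweighted Laplacian of $\mathcal{G}$. Its variational characterization~\cite{Fiedler1973}, applied to each coordinate, is the only fact needed from graph theory:
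\begin{enumerate}[label=L.\arabic*]
\item\label{L1} If $\mathcal{G}$ is connected, then $\lambda_L>0$, and $\sum_i\bx_i=\mathbf{0}$ implies $\lambda_L\|\bx\|^2\leq\sum_{(i,j)\in\cE}\|\bx_{ij}\|^2$.
\end{enumerate}

\begin{assumption}\label{ass1}
The graph $\mathcal{G}$ is connected, and there is $\epsilon>0$ with $\|\bx_{ij}(0)\|<r-\epsilon$ for all $(i,j)\in\cE$.
\end{assumption}
\begin{assumption}\label{ass2}
The command $\uf$ is measurable, and $\|\uf(t)\|\leq\overline{f}$ for all $t\geq0$.
\end{assumption}

Assumption~\ref{ass1} is weaker than its counterpart in~\cite{Yang2018}, where $\mathcal{G}$ must be a tree.

\begin{problem}\label{prob}
Choose the gains of a distributed control so that all velocities and relative positions remain bounded, they tend to zero when $\uf=\mathbf{0}$, and no link of $\cE$ is ever lost.
\end{problem}

The closed loop is considered on the open set
\[
\Omega=\{(\bx,\dx):\ \|\bx_{ij}\|<r\ \text{for all }(i,j)\in\cE\},
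\]
where every robot can hear its neighbours. A gain written $K_i(t)$ may depend on both time and state. So that solutions exist, it is taken to be measurable in time, continuous in the state and locally bounded. Solutions are then locally absolutely continuous, and a maximal solution on $[0,T)$ with $T<\infty$ cannot remain in a compact subset of $\Omega$~\cite[Sec.~I.5]{Hale1980}. Differential relations are understood almost everywhere.

\section{Main Results}\label{sec:main}
For $P,Q>0$, put $R=r^2+Q$. The link potential and the network potential of~\cite{Yang2018} are
\begin{equation}\label{eq:pot}
\psi(\ell)=\frac{P\ell^2}{R-\ell^2},\qquad
V_p=\sum_{(i,j)\in\cE}\psi(\|\bx_{ij}\|).
\end{equation}
The function $\psi$ vanishes at $0$ and increases strictly on $[0,r]$. The gradient $\bth=\nabla V_p$ has the blocks
\begin{equation}\label{eq:theta}
\bth_i=\sum_{j\in\cN_i}a_{ij}\bx_{ij},\qquad
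a_{ij}=\frac{2PR}{(R-\|\bx_{ij}\|^2)^2}.
\end{equation}
For trees, the next estimate is~\cite[Lemma~1]{Yang2018}.

\begin{lemma}\label{lem}
If $\mathcal{G}$ is connected, then on $\Omega$
\begin{equation}\label{eq:PL}
\|\bth\|^2\geq\frac{4\lambda_LP}{R}\,V_p .
\end{equation}
\end{lemma}
\begin{proof}
Both sides depend only on relative positions, so assume $\sum_i\bx_i=\mathbf{0}$. On every link,
\[
\tfrac{P}{R}\|\bx_{ij}\|^2\leq\psi(\|\bx_{ij}\|)\leq\tfrac12a_{ij}\|\bx_{ij}\|^2,
\]
because each step multiplies by $R/(R-\|\bx_{ij}\|^2)\geq1$. The two ends of a link together contribute $a_{ij}\|\bx_{ij}\|^2$ to $\bx\T\bth$. The upper bound, the Cauchy-Schwarz inequality, and~\ref{L1} with the lower bound therefore give, in turn,
\[
2V_p\leq\bx\T\bth\leq\|\bx\|\|\bth\|\leq\sqrt{\frac{RV_p}{\lambda_LP}}\;\|\bth\| .
\]
Square and divide by $V_p$; the case $V_p=0$ is trivial.
\end{proof}

With positive constants $\sigma$, $B_i$ and $D_i$, the control of~\cite{Yang2018} is
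\begin{equation}\label{eq:u}
\bu_i=-K_i(t)\bs_i-D_i\dx_i-B_i\bth_i,\quad \bs_i=\dx_i+\sigma\bth_i,
\end{equation}
where $\bs_i$ is a sliding variable of the kind used in~\cite{Slotine1987}. The associated Lyapunov function is
\begin{equation}\label{eq:V}
V=V_p+\sum_{i=1}^N\frac{\bs_i\T\bM_i\bs_i}{2w_i},\qquad w_i=B_i+\sigma D_i .
\end{equation}
Put $\mm_i=\bM_i\dot{\bth}_i+\bC_i\bth_i$. Then~\eqref{eq:dyn} reads $\bM_i\dot{\bs}_i+\bC_i\bs_i=\bu_i+\uf_i+\sigma\mm_i$, so~\ref{P2} yields
\begin{equation}\label{eq:dV}
\dot V=\sum_{i=1}^N\frac{w_i\dx_i\T\bth_i+\bs_i\T\bu_i+\bs_i\T\uf_i+\sigma\bs_i\T\mm_i}{w_i}.
\end{equation}
By~\eqref{eq:u}, the first two terms of the numerator add up to
\begin{equation}\label{eq:su}
-K_i(t)\|\bs_i\|^2-D_i\|\dx_i\|^2-\sigma B_i\|\bth_i\|^2 .
\end{equation}
The other two are bounded by Young's inequality $\alpha\beta\leq\alpha^2/(4k)+k\beta^2$. For any $\Gamma>0$,
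\begin{equation}\label{eq:sf}
\frac{\bs_1\T\uf}{w_1}\leq\frac{\|\uf\|^2}{4\Gamma}+\frac{\Gamma\|\bs_1\|^2}{w_1^2}.
\end{equation}
Differentiating $a_{ij}$ gives $|\dot a_{ij}|\|\bx_{ij}\|\leq b_{ij}\|\dx_{ij}\|$, where $b_{ij}=8PR\|\bx_{ij}\|^2/(R-\|\bx_{ij}\|^2)^3$. Hence, by~\ref{P1} and~\ref{P3},
\[
\|\mm_i\|\leq\sum_{j\in\cN_i}\!\big[\lambda_{i2}(b_{ij}+a_{ij})\|\dx_{ij}\|+c_ia_{ij}\|\bx_{ij}\|\|\dx_i\|\big].
\]
Multiply by $\|\bs_i\|$, and apply Young's inequality to the three products with positive constants $k=\eta_i$, $\gamma_i$ and $2\zeta_i$. Since $\|\dx_{ij}\|^2\leq2\|\dx_i\|^2+2\|\dx_j\|^2$,
\begin{equation}\label{eq:sm}
\begin{aligned}
\bs_i\T\mm_i\leq\sum_{j\in\cN_i}\big[&\Lambda_{ij}\|\bs_i\|^2+2(\eta_i+\gamma_i+\zeta_i)\|\dx_i\|^2\\[-6pt]
&+2(\eta_i+\gamma_i)\|\dx_j\|^2\big],
\end{aligned}
\end{equation}
where
\[
\Lambda_{ij}=\frac{\lambda_{i2}^2b_{ij}^2}{4\eta_i}+\frac{\lambda_{i2}^2a_{ij}^2}{4\gamma_i}+\frac{c_i^2a_{ij}^2\|\bx_{ij}\|^2}{8\zeta_i}
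\]
is the same function as in~\cite{Yang2018}. Inserting \eqref{eq:su}--\eqref{eq:sm} in~\eqref{eq:dV} gives
\begin{equation}\label{eq:diss}
\dot V\leq\frac{\|\uf\|^2}{4\Gamma}-\sum_{i=1}^N\frac{\overline K_i\|\bs_i\|^2+\overline D_i\|\dx_i\|^2+\sigma B_i\|\bth_i\|^2}{w_i}.
\end{equation}
Here, with $\Gamma_1=\Gamma$ and $\Gamma_i=0$ for $i\neq1$,
\begin{align}
\overline K_i&=K_i(t)-\sigma\sum_{j\in\cN_i}\Lambda_{ij}-\frac{\Gamma_i}{w_1},\label{eq:Kbar}\\
\overline D_i&=D_i-2\sigma\sum_{j\in\cN_i}\Big[\eta_i+\gamma_i+\zeta_i+\frac{w_i}{w_j}(\eta_j+\gamma_j)\Big].\label{eq:Dbar}
\end{align}
The ratio $w_i/w_j$ appears because the bound~\eqref{eq:sm} for robot $j$ contains $\|\dx_i\|^2$ and is divided by $w_j$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let the control~\eqref{eq:u} satisfy the following conditions for all $i$:
\begin{enumerate}[label=\arabic*.]
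\item the constants $\rho$, $\sigma$, $\eta_i$, $\gamma_i$, $\zeta_i$, $\Gamma$, $B_i$, $D_i$, $P$ and $Q$ are positive;
\item $\overline D_i\geq0$;
\item $|\cE|\,\psi(r-\epsilon)+\Delta<\psi(r)$, where
\[
\Delta=\sum_{j=1}^N\frac{\lambda_{j2}\|\bs_j(0)\|^2}{2w_j}+\frac{\overline f^{\,2}}{4\rho\Gamma};
\]
\item $P\geq\rho Rw_i/(4\lambda_L\sigma B_i)$;
\item $\overline K_i\geq\rho\lambda_{i2}/2$ while the state is in $\Omega$.
\end{enumerate}
Then every maximal solution of~\eqref{eq:dyn} and~\eqref{eq:u} exists for all $t\geq0$, and there is $r_*<r$ such that $\|\bx_{ij}(t)\|\leq r_*$ for all $(i,j)\in\cE$ and $t\geq0$.
\end{theorem}
\begin{proof}
Take a maximal solution in $\Omega$, defined on $[0,T)$. Condition~4 and Lemma~\ref{lem} give $\sum_i\sigma B_i\|\bth_i\|^2/w_i\geq\rho V_p$. Condition~5 and~\ref{P1} give $\sum_i\overline K_i\|\bs_i\|^2/w_i\geq\rho(V-V_p)$. With condition~2, inequality~\eqref{eq:diss} implies $\dot V\leq-\rho V+\|\uf\|^2/(4\Gamma)$. Thus, for $t<T$,
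\begin{equation}\label{eq:decay}
V(t)\leq e^{-\rho t}V(0)+\frac{1}{4\rho\Gamma}\sup_{0\leq\tau\leq t}\|\uf(\tau)\|^2 .
\end{equation}
By condition~3, $|\cE|\psi(r-\epsilon)+\Delta=\psi(r_*)$ for some $r_*<r$. Every link then satisfies
\[
\psi(\|\bx_{ij}(t)\|)\leq V(t)\leq V_p(0)+\Delta\leq\psi(r_*),
\]
so $\|\bx_{ij}(t)\|\leq r_*$. These bounds also bound $\bth_i$ and $\bs_i$, and hence $\dx_i$. If $T$ were finite, the solution would remain in a compact subset of $\Omega$. Therefore $T=\infty$.
\end{proof}

\begin{remark}\label{rem:same}
For a tree, condition~3 is exactly~\cite[Eq.~(4)]{Yang2018}. Indeed, with $q=R-(r-\epsilon)^2$,
\[
\psi(r)-|\cE|\psi(r-\epsilon)=P\,\frac{qr^2-(N-1)Q(r-\epsilon)^2}{qQ},
\]
and the two inequalities there say that the numerator is positive and that the whole expression exceeds $\Delta$. The other conditions are also those of~\cite[Theorem~1]{Yang2018}, except that~\cite[Eq.~(22)]{Yang2018} prints $\Gamma_i/w_1^2$ for $\Gamma_i/w_1$ in~\eqref{eq:Kbar}, and $1$ for $w_i/w_j$ in~\eqref{eq:Dbar}. The second difference disappears when all robots share the same $B_i$ and $D_i$, as they do in~\cite{Yang2019}.
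\end{remark}

\begin{remark}
Although $\Delta$ depends on $P$, the conditions can always be met under Assumptions~\ref{ass1} and~\ref{ass2}. Fix $\rho,\sigma,\eta_i,\gamma_i,\zeta_i,\Gamma$ and use common gains $B$ and $D$. Choose $D$ by condition~2, and $Q$ so small that $|\cE|\psi(r-\epsilon)<\psi(r)$. Next take $P\geq\rho R/(2\lambda_L\sigma)$ so large that the gap between these two numbers exceeds $\overline f^{\,2}/(4\rho\Gamma)$. Any sufficiently large $B\geq\sigma D$ now gives conditions~3 and~4. Finally, define $K_i(t)$ by equality in condition~5.
\end{remark}

The remaining objectives of Problem~\ref{prob} follow from an exponential input-to-state estimate. Let $\bm{\phi}$ stack all velocities $\dx_i$ and all link vectors $\bx_{ij}$, $(i,j)\in\cE$.

\begin{corollary}\label{cor}
There are $\kappa_1,\kappa_2>0$, depending only on the model and the constant design parameters, such that every solution covered by Theorem~\ref{thm} satisfies
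\[
\|\bm{\phi}(t)\|^2\leq\kappa_1\kappa_2e^{-\rho t}\|\bm{\phi}(0)\|^2+\frac{\kappa_1}{4\rho\Gamma}\sup_{0\leq\tau\leq t}\|\uf(\tau)\|^2 .
\]
\end{corollary}
\begin{proof}
On $\Omega$, $\psi(\|\bx_{ij}\|)$ lies between $P\|\bx_{ij}\|^2/R$ and $P\|\bx_{ij}\|^2/Q$, and
\[
\|\bs_i-\dx_i\|\leq\frac{2\sigma PR}{Q^2}\sum_{j\in\cN_i}\|\bx_{ij}\| .
\]
With~\ref{P1}, these bounds give constants for which $\|\bm{\phi}\|^2\leq\kappa_1V$ and $V\leq\kappa_2\|\bm{\phi}\|^2$. Now apply~\eqref{eq:decay}.
\end{proof}

This completes the solution of Problem~\ref{prob}. The last statement explains why Theorem~\ref{thm} departs from the printed coefficients.

\begin{proposition}\label{prop}
Theorem~\ref{thm} becomes false, even for trees, if either (a) $\Gamma_i/w_1$ is replaced by $\Gamma_i/w_1^2$ in~\eqref{eq:Kbar}, or (b) $w_i/w_j$ is replaced by $1$ in~\eqref{eq:Dbar}, or both.
\end{proposition}
\begin{proof}
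Both examples start from $n=1$, $\bM_i=1$, $\bC_i=0$, with $r,\rho,\sigma,\Gamma,\eta_i,\gamma_i,\zeta_i,\lambda_{i1},\lambda_{i2},c_i$ all equal to $1$.

(a) Place two robots at rest at the origin. Take $P=Q=1$, $\epsilon=1/2$ and $B_i=D_i=10$, and define $K_i$ by equality in the altered condition~5. Conditions~1, 2 and~4 hold, with $\lambda_L=2$. Apply a constant command $F>0$. While the link lasts, $0<K_i+D_i\leq h$ and $|(K_i+B_i)\theta_i|\leq h$ for some $h$ independent of $F$. Variation of constants gives $\dot x_{12}(t)\geq(Fe^{-h}-2h)t$ for $t\leq1$. Fix $F$ large enough to break the link.

Now multiply $\bM_i$, $\lambda_{i1}$, $\lambda_{i2}$, $c_i$, $\eta_i$, $\gamma_i$, $\zeta_i$, $B_i$, $D_i$ and the command by $k$, and multiply $\Gamma$ by $k^3$. The altered rule multiplies $K_i$ by $k$, so the motion is unchanged, and conditions~1, 2 and~4 persist. But now $\Delta=F^2/(4k)$, so condition~3 also holds for large $k$. Since $w_1=w_2$, this example also covers both replacements together.

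(b) Take $\overline f=0$, $P=R/2$, and a star with centre $1$ and $20$ leaves, for which $\lambda_L=1$. Give the centre $B_1=D_1=200$ and $K_1(t)\geq20$. Give each leaf $K_i=1$, $D_i=10$ and $B_i=\omega^2-1\geq10$. Conditions~1 and~4 and the altered condition~2 hold. As $Q\to\infty$, $a_{ij}\to1$ and $b_{ij}\to0$ uniformly on bounded sets. Hence $\Lambda_{ij}\leq1/2$ on $\Omega$ for large $Q$, and condition~5 holds.

Let all leaves share the position $y$, and put $z=y-x_1$, $p=\dot y/\omega$ and $v=\dot x_1$. In the time $\tau=\omega t$, the closed loop tends as $Q\to\infty$ to the linear system
\begin{gather*}
z'=p-v/\omega,\qquad p'=-z-11p/\omega,\\
v'=-(K_1+200)(v-20z)/\omega .
\end{gather*}
Start it at $(z,p,v)=A(1,-1,20)$, $A>0$, with $K_1=20$. On bounded intervals, up to errors $O(A/\omega)$,
\[
z=A(\cos\tau-\sin\tau),\quad p=-A(\cos\tau+\sin\tau),
\]
and $v=20A$. Thus $z+p$ vanishes at a time $\pi+O(1/\omega)$, where $(z,p)=-\mu A(1,-1)$ with $\mu>0$ independent of $A$. Integrating $(z^2+p^2)'=-2(zv+11p^2)/\omega$ up to that time gives
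\[
\mu^2=1+(40-11\pi)/\omega+O(\omega^{-2}).
\]
Since $40>11\pi$, fix a large $\omega$ with $\mu>1$. Follow this motion by a pulse $K_1=\delta^{-2}$ of duration $\delta$. As $\delta\to0$, the pulse changes $z$ and $p$ by $O(\delta)$ and sends $v-20z$ to zero. In this limit, the whole cycle multiplies the initial state by $-\mu$.

Put $\epsilon=1-2A$. The left side of condition~3 is $O(A^2)$ uniformly in $Q\geq1$, whereas $\psi(1)>1/2$. Fix $A$ small enough for that condition to hold, and then an integer $m$ with $\mu^mA>2$. For a sufficiently small fixed $\delta$, the linear system has $|z|>3/2$ after $m$ cycles. By continuous dependence on this finite interval, the same piecewise constant $K_1(t)$ drives the nonlinear system to $|z|=r$ when $Q$ is large.
\end{proof}

Example~(b) raises $K_1(t)$ above its lower bound, as the inequality~\cite[Eq.~(24)]{Yang2018} permits. It does not decide whether the printed damping rule suffices when condition~5 always holds with equality.

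\section{Conclusions}
This paper has proved the connectivity theorem of~\cite{Yang2018}, with two coefficients corrected, for delay-free Euler-Lagrange swarms under a bounded command. Pairing the gradient of the potential with the positions has replaced the edge Laplacian analysis, and one energy comparison has then given both link preservation and existence for all time. Because the key estimate needs only the variational characterization of algebraic connectivity, the corrected design preserves any fixed connected undirected network, with or without cycles.

\end{document}
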